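\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\proof}{\par\noindent{\bf Proof: }}
\newcommand{\QED}{\quad\rule{4pt}{8pt}\par\medskip}
\newcommand{\NI}{\mathrel{|}\joinrel\sim}
\newcommand{\notNI}{\mathrel{|}\joinrel\not\sim}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\tr}[1]{\langle #1\rangle}

\title{The uniform logics of defaults\\ and the ordinal closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logic of defaults extends every finite consistent set of propositional
defaults to a rational, consistency preserving consequence relation. Call
it uniform if it ignores defaults that cannot be violated and commutes with
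the substitutions that leave every default a typical case. The rational
closure and Lehmann's lexicographic closure are uniform. We determine all
uniform logics. They correspond one-to-one to the total preorders of finite
rooted trees that put a tree above its proper subtrees and allow the
replacement of equivalent subtrees. The lexicographic closure turns out to
violate respect for specificity: the defaults of a class may overrule those
of a subclass that this closure itself deems exceptional. Exactly one
uniform logic satisfies both this form of specificity and the presumption
of independence, understood as syntax splitting. It ranks models by
ordinals below $\varepsilon_0$, extends the rational closure, is the unique
fixed point of Lehmann's counting construction, and is
$\Delta^p_2$-complete, like the lexicographic closure.
\end{abstract}

\section{Plan of this paper}

Section~\ref{sec:intro} states the problem and the results.
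Section~\ref{sec:logics} fixes the setting, formalizes three principles of
default reasoning and reviews earlier work. Uniform logics are defined in
Section~\ref{sec:uniform}. Section~\ref{sec:trees} builds a uniform logic
from every suitable ordering of the finite trees, and
Section~\ref{sec:rep} proves that there are no others.
Section~\ref{sec:translate} translates the three principles into properties
of these orderings. Section~\ref{sec:ordinal} defines the ordinal closure,
shows that any two of the principles determine a uniform logic, and
explains how the new closure is computed. Section~\ref{sec:examples}
contains examples, and Section~\ref{sec:discussion} discusses the limits of
the results.

\section{Introduction}
\label{sec:intro}

Lehmann and Magidor~\cite{LM} asked for a uniform way of extending a set of
defaults to a rational relation that includes its rational closure and lets
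exceptional subclasses inherit generic properties. Lehmann's
answer~\cite{Leh} is the lexicographic closure, which counts violated
defaults rank by rank. He supported it by examples and by informal
principles, among them the presumption of independence and respect for
specificity. Two questions remain. What are all the uniform constructions?
Do the principles select one of them?

We answer both for finite consistent sets of propositional defaults, with
uniformity made precise by the two postulates of
Definition~\ref{def:uniform}. The postulates mention neither ranks nor
counting.

The first answer is a representation theorem. A model violates some
defaults. Each of these has a typical case, which may violate further
defaults, and so on. This unfolds the model into a finite tree.
Theorem~\ref{the:rep} says that a uniform logic compares models through
these unlabelled trees, by one ordering of trees that is the same for all
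sets of defaults. It also says exactly which orderings occur. The rational
closure compares heights. The lexicographic closure counts the children of
the root according to their heights. The maximum entropy ranking of minimal
core sets~\cite{GMP} compares sizes.

The second answer is that the principles, as formalized below, select a
logic other than the lexicographic closure. We consider Independence,
Specificity (for exceptional subclasses), and Redundancy, which limits the
effect of adding a default that is already implied. By
Theorem~\ref{the:three}, any two of them are satisfied by exactly one
uniform logic.
\begin{center}
\begin{tabular}{l|ccc}
 & Independence & Specificity & Redundancy\\ \hline
rational closure & no & yes & yes\\
lexicographic closure & yes & no & yes\\
ordinal closure & yes & yes & no
\end{tabular}
\end{center}
The last logic appears to be new. It gives each model $m$ an ordinal
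$\kappa(m)<\varepsilon_0$, determined by
\begin{equation}
\label{eq:kappa}
\kappa(m)=\bigoplus_{(a:b)\text{ violated by }m}\omega^{\kappa(a)},
\qquad \kappa(a)=\min_{n\models a}\kappa(n),
\end{equation}
where $\oplus$ is the natural, commutative, sum of ordinals. The priority
of a default is thus the degree to which the closure itself finds its
antecedent exceptional.

\section{Logics of defaults}
\label{sec:logics}

\subsection{The setting}

For a finite set $X$ of propositional variables, $L_X$ is the set of
formulas and $U_X$ the set of models. We identify a model with a formula
that describes it. An {\em ordering} is a total preorder, and two elements
are {\em tied} if neither is strictly below the other. An ordering of $U_X$
defines a relation: $c\NI d$ iff all minimal models of $c$ satisfy $d$. By
the representation theorem of~\cite{LM}, these are exactly the rational
relations on $L_X$ that preserve consistency, i.e., in which
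$c\NI{\bf false}$ only for unsatisfiable $c$. The relation determines the
ordering, since $m<n$ iff $m\vee n\NI\neg n$.

A model {\em verifies} the default $(a:b)$ if it satisfies $a\wedge b$, and
{\em violates} it if it satisfies $a\wedge\neg b$. We write $(:b)$ for
$({\bf true}:b)$. Defaults with the same verifiers and the same violators
are identified. A {\em base} is a finite multiset of defaults, and $+$ is
multiset union. Multisets are needed because equivalent but differently
written defaults are counted separately in~\cite{Leh}.

An ordering {\em satisfies} a default if some verifier lies strictly below
all violators. The minimal verifiers are then the minimal models of the
antecedent; we call them {\em typical} for the default. A base is
{\em consistent} if some ordering satisfies all its defaults.

\begin{definition}
A logic of defaults assigns to every finite $X$ and every consistent base
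$D$ over $X$ a rational, consistency preserving relation $\NI_D$ on $L_X$
that contains $D$. Equivalently, it assigns an ordering $\leq_D$ of $U_X$
that satisfies $D$.
\end{definition}

We recall the two standard examples. Put $E_0=D$. Let $E_{i+1}$ consist of
the defaults of $E_i$ such that every model of their antecedent violates a
default of $E_i$. The {\em rank} of a formula is the least $i$ for which it
has a model violating no default of $E_i$. The rank of a default is that of
its antecedent, and $D$ is consistent iff all its defaults have finite
rank~\cite{Pearl}. The {\em rational closure} of a consistent base accepts
$c\NI d$ iff $c$ is unsatisfiable or has smaller rank than $c\wedge\neg d$.

Given any ordering $\pi$ of the members of $D$, let $\lex(\pi)$ be the
following ordering of models~\cite{BCDLP}. Count the violated defaults in
each class of $\pi$. At the highest class where the counts of two models
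differ, the model with the smaller count is the lower one. If no counts
differ, the models are tied. The {\em lexicographic closure} is defined by
$\lex(\pi)$, where $\pi$ orders the defaults by rank.

\subsection{Three principles}
\label{sec:principles}

For the presumption of independence we use the syntax splitting postulate
of~\cite{KBB}.

\begin{definition}[Independence]
Let $X_1,X_2$ partition $X$, and let $D=D_1+D_2$ with $D_i$ over $X_i$. If
$c,d\in L_{X_1}$ and $e\in L_{X_2}$ is satisfiable, then $c\NI_D d$ iff
$c\wedge e\NI_D d$.
\end{definition}

Say that $(a':b')$ is {\em more general} than $(a:b)$ if $a\models a'$ and
$a'\NI_D\neg a$, i.e., if $a$ is an exceptional subclass of $a'$. As
in~\cite[Section~3.1]{Leh}, the conclusions of the logic may be used in
judging specificity. The next principle says that a default is applied
whenever only more general defaults stand in its way.

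\begin{definition}[Specificity]
Let $(a:b)\in D$ and $c\models a$. If some model of $c$ violates only
defaults more general than $(a:b)$, then $c\NI_D b$.
\end{definition}

The lexicographic closure does not satisfy this principle.

\begin{example}[Exceptions among exceptions]
\label{ex:main}
{\rm
Consider first $\{(:\neg q),(:x),(:y),(q:z)\}$. Given
$q\wedge((\neg x\wedge\neg y)\vee\neg z)$, the lexicographic closure
concludes $z$. One default about the exceptional class $q$ outweighs two
general ones, as intended. Now let the same story take place inside an
exceptional class $p$:
\[
D=\{(:\neg p),\ (:\neg q),\ (p:x),\ (p:y),\ (p\wedge q:z)\},
\]
and let $c$ be $p\wedge q\wedge((\neg x\wedge\neg y)\vee\neg z)$. The
lexicographic closure accepts $p\NI\neg q$, by inheritance. The first four
defaults are therefore more general than the last, and Specificity requires
$c\NI z$. But the last three defaults all have rank one, so the
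lexicographic closure concludes $\neg z$ from $c$. Its priorities come from
the rational closure, which lacks inheritance and does not see that $q$ is
exceptional within $p$.
}
\end{example}

Lehmann showed that adding an entailed default may change the lexicographic
closure. The third principle asks that an implied default at least have no
effect where it is known not to be violated.

\begin{definition}[Redundancy]
Suppose every ordering that satisfies $D$ satisfies $(a:b)$. If
$c\models a\rightarrow b$, then $c$ has the same consequences under $D$ and
under $D+(a:b)$.
\end{definition}

Two more principles are listed in~\cite{Leh}: the presumption of typicality
and priority to typicality. We read them together as the requirement that
the rational closure be included. The relation between priority to
typicality and respect for specificity is left open there. For these
readings, Corollary~\ref{cor:rc} settles it among uniform logics.

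\subsection{Related work}

Maps from bases to inference relations are studied under the name of
inductive inference operators. Kern-Isberner, Beierle and
Brewka~\cite{KBB} formulated syntax splitting for them. Heyninck
et al.~\cite{CSS} showed that the lexicographic closure satisfies a
conditional version of it. Invariance under changes of language and of
presentation was studied by Weydert~\cite{Wey} and by Heyninck, Booth,
Meyer and Spiegel~\cite{HBMS}. Casini, Meyer and Varzinczak~\cite{CMV}
described the rational supersets of the rational closure of a given base.
We know of no earlier classification of the operators themselves of the
kind given here.

Several ingredients are borrowed. Ordinal rankings are due to
Spohn~\cite{Spohn}. Sums of penalties for violated defaults are used by
Goldszmidt, Morris and Pearl~\cite{GMP} and in Kern-Isberner's
c-representations~\cite{KI}. The procedure in Lemma~\ref{le:label} follows
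the ranking procedures of~\cite{GMP,GP} and Knuth's generalization of
Dijkstra's algorithm~\cite{Knuth}. The ordering of trees of type
$\varepsilon_0$ is the nested multiset ordering of~\cite{DM}.

The idea closest to our fixed point theorem is due to Giordano and
Gliozzi~\cite{GG}. They study the fixed points of an operator on ranked
models that comes from the multipreference closure, in which sets of
violated defaults are compared by inclusion.

\section{What is a uniform logic?}
\label{sec:uniform}

A logic should attend only to the form of its premises. For monotonic
logics this means closure under substitution. Here more care is needed,
because a substitution may create logical connections between the
variables.

A substitution $\sigma:L_X\to L_Y$ determines a map $g:U_Y\to U_X$, with
$n\models\sigma c$ iff $g(n)\models c$, and every map arises in this way.
Let $\theta_\sigma$ be a formula whose models form the image of $g$. It is
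the strongest formula that $\sigma$ turns into a tautology, so it records
the connections created.

\begin{definition}
\label{def:uniform}
A logic of defaults is uniform if it satisfies:
\begin{description}
\item[Vacuity.] If $a$ is satisfiable and $a\models b$, then $D$ and
$D+(a:b)$ are assigned the same relation.
\item[Substitution.] If $a\notNI_D\neg\theta_\sigma$ for every
$(a:b)\in D$, then, for all $c,d\in L_X$,
\[
\sigma c\NI_{\sigma D}\sigma d
\quad\text{iff}\quad c\wedge\theta_\sigma\NI_D d .
\]
\end{description}
\end{definition}

The proviso says that every default has a typical model that satisfies
$\theta_\sigma$. Then $\sigma D$ is consistent, since it is satisfied by
the ordering $\leq_D$ pulled back along $g$.

If $\sigma$ renames, recodes or enlarges the language, $\theta_\sigma$ is a
tautology and the postulate is language independence. In general it says
that knowledge which is not surprising for any antecedent may be built into
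the language or supplied as a fact, with the same result. The proviso has
the form familiar from Rational Monotonicity.

\begin{example}[The proviso]
{\rm
The base $\{(p:x),(q:y)\}$ consists of two unrelated defaults. Substituting
$p\wedge q$ for $q$ and $\neg x$ for $y$ gives
$\{(p:x),(p\wedge q:\neg x)\}$, in which the second default has become an
exception to the first. Here $\theta_\sigma$ is
$(q\rightarrow p)\wedge(y\leftrightarrow\neg x)$, which is false in every
model of $q$ that violates no default. For the rational and the
lexicographic closure the proviso fails, and nothing is required.
}
\end{example}

It is convenient to dispense with the language. A {\em frame} $K$ consists
of a finite nonempty set $W$ of {\em states} and a finite set of
{\em rules}. Each rule has a set of verifiers and a disjoint set of
violators in $W$. Satisfaction, typical states and consistency are defined
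as for bases. A base is a frame with $W=U_X$, up to the names of its rules.
For $h:W'\to W$, the frame $h^{-1}K$ has states $W'$ and the rules of $K$,
and $w$ verifies or violates a rule iff $h(w)$ does.

\begin{lemma}
\label{le:frames}
A logic is uniform iff it extends to an assignment, to every consistent
frame $K$, of an ordering $\leq_K$ that satisfies $K$, does not depend on
the names of the rules, and has the following properties.
\begin{description}
\item[(F1)] Deleting a rule that has no violator does not change the
ordering.
\item[(F2)] If the image of $h:W'\to W$ contains a typical state of every
rule of $K$, then $v\leq_{h^{-1}K}w$ iff $h(v)\leq_K h(w)$.
\end{description}
\end{lemma}
\proof
(F1) gives Vacuity. By (F2), under the proviso, the minimal models of
$\sigma c$ are the preimages of the minimal models of
$c\wedge\theta_\sigma$. This gives Substitution.

Suppose now that the logic is uniform. First, two models $m,n$ that verify
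the same defaults and violate the same defaults are tied. Indeed, the
substitution that exchanges them has $\sigma D=D$ and
$\theta_\sigma={\bf true}$, so $m<n$ iff $n<m$.

Next, (F2) holds for a map $g:U_Y\to U_X$, with substitution $\sigma$.
Models in one fibre of $g$ are tied for $\sigma D$, by the first step. If
$g(v)=m$ and $g(w)=n$ are different, Substitution with $c=m\vee n$ and
$d=\neg n$ therefore gives $v<w$ iff $m<n$.

Finally, given $K$, choose a surjection $f:U_X\to W$. The ordering of the
base $f^{-1}K$ ties the elements of each fibre, so it induces an ordering
$\leq_K^f$ of $W$, which satisfies $K$. Let $h$ be as in (F2) for this
ordering, and let $f':U_Y\to W'$ be any surjection. Choose $g:U_Y\to U_X$
with $fg=hf'$. The image of $g$ meets the fibre of every state in the image
of $h$, so it contains a typical model of every default of $f^{-1}K$. By
the second step, $\leq^{f'}_{h^{-1}K}$ is the pullback of $\leq^f_K$ along
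$h$. Taking $h$ to be the identity shows that $\leq_K^f$ does not depend on
$f$. The general case is then (F2), and (F1) follows from Vacuity.
\QED

\section{From trees to logics}
\label{sec:trees}

\subsection{Scales}

A {\em tree} is, inductively, a finite multiset $\tr{t_1,\ldots,t_k}$ of
trees, called its {\em children}. The one-node tree $\tr{\,}$ is written
$0$, and $s+t$ is the tree whose children are those of $s$ together with
those of $t$. Height is given by $\hgt(0)=0$ and
$\hgt\tr{t_1,\ldots,t_k}=1+\max_i\hgt(t_i)$.

\begin{definition}
A scale is an ordering $\preceq$ of all trees, with strict part $\prec$ and
equivalence $\approx$, such that:
\begin{description}
\item[(S1)] $t_i\prec\tr{t_1,\ldots,t_k}$ for every $i$;
\item[(S2)] if $s_i\approx t_i$ for every $i$, then
$\tr{s_1,\ldots,s_k}\approx\tr{t_1,\ldots,t_k}$.
\end{description}
\end{definition}

By (S1), $0$ is strictly below every other tree. Fix a scale. If $T$ maps
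the states of a consistent frame to trees and $\delta$ is a rule, let
$T(\delta)$ be a least tree among the $T(v)$, $v$ a verifier of $\delta$.
Call $T$ a {\em labelling} if, for every state $w$,
\begin{equation}
\label{eq:label}
T(w)\approx\tr{\,T(\delta): w\text{ violates }\delta\,}.
\end{equation}
By (S2), the choice among least trees does not matter.

\begin{lemma}
\label{le:label}
Every consistent frame has a labelling, unique up to $\approx$.
\end{lemma}
\proof
We assign trees $\tau(\delta)$ to the rules, one at a time. A state $w$ is
{\em ready} once all the rules it violates have been treated, and then we
put $T(w)=\tr{\tau(\delta):w\text{ violates }\delta}$.

As long as untreated rules remain, one of them has a ready verifier. To see
this, take an ordering that satisfies the frame, and a lowest state among
the verifiers of untreated rules. If it violated an untreated rule, that
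rule would have a lower verifier. Among the pairs of an untreated rule
$\delta$ and a ready verifier $v$ of it, choose one with $T(v)$ least, and
put $\tau(\delta)=T(v)$.

The successive trees $\tau(\delta)$ do not decrease. Indeed, a pair that
becomes available when $\delta$ is treated has a state that violates
$\delta$, and its tree exceeds $\tau(\delta)$ by (S1). Now let $v$ be any
verifier of $\delta$. If $v$ was ready when $\delta$ was treated, then
$T(v)\succeq\tau(\delta)$. Otherwise $v$ violates a rule $\gamma$ treated
later, and $T(v)\succ\tau(\gamma)\succeq\tau(\delta)$. Hence
$\tau(\delta)\approx T(\delta)$, and $T$ is a labelling.

Suppose two labellings $T,T'$ are inequivalent at some state. Choose such a
state $w$ for which the smaller of the two labels is least; say
$T(w)\prec T'(w)$. A state that has one label strictly below $T(w)$ has
equivalent labels. If $w$ violates $\delta$, then $T(\delta)\prec T(w)$,
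and it follows that $T'(\delta)\approx T(\delta)$. By~(\ref{eq:label}) and
(S2), $T(w)\approx T'(w)$, a contradiction.
\QED

Order the states by their labels. This ordering satisfies the frame, by
(S1). Property (F1) is clear, and (F2) holds because $T\circ h$ is a
labelling of $h^{-1}K$. So {\em every scale defines a uniform logic}.

The frame $K_t$ of a tree $t$ has the nodes of $t$ as states. Each node
other than the root has one rule, verified by that node alone and violated
by its parent alone. Ordering the nodes by height shows that $K_t$ is
consistent. In the disjoint union $K\sqcup L$ of two frames, the states of
one part neither verify nor violate the rules of the other. It is
consistent if both parts are.

In any disjoint union of frames of trees, the map that sends a node to the
subtree rooted there is a labelling, whatever the scale. We call it the
{\em subtree labelling}. The roots of $K_s\sqcup K_t$ are therefore ordered
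as $s$ and $t$ are. By (F2), this frame may be pulled back to a base along
a surjection. So {\em different scales define different logics}.

\subsection{Known closures}
\label{sec:known}

Say that a scale {\em refines height} if $\hgt(s)<\hgt(t)$ implies
$s\prec t$. In such a scale equivalent trees have equal heights, and a
least tree of a set has least height. So $\rho=\hgt\circ T$ satisfies
\begin{equation}
\label{eq:z}
\rho(m)=\max_{m\text{ violates }\delta}(1+\rho(\delta)),\qquad
\rho(\delta)=\min_{n\text{ verifies }\delta}\rho(n),
\end{equation}
an empty maximum being zero. These are the equations of
System~Z~\cite{Pearl}.

Any solution of~(\ref{eq:z}) gives the ranks. Indeed, suppose
$E_i=\{\delta:\rho(\delta)\geq i\}$, as is true for $i=0$. The models that
violate no default of $E_i$ are those with $\rho(m)\leq i$. The least value
of $\rho$ on the antecedent of $\delta$ is $\rho(\delta)$. Hence
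$E_{i+1}=\{\delta:\rho(\delta)\geq i+1\}$, and the rank of any formula is
the least value of $\rho$ on its models.

We may now recognize three scales.
\begin{enumerate}
\item Compare trees by height. This defines the rational closure. It also
follows that the logic of any scale that refines height includes the
rational closure.
\item Count the children of each height, and compare the counts
lexicographically, from the greatest height down. This ordering refines
height, from which (S1) and (S2) follow. Since $\hgt\,T(\delta)$ is the
rank of $\delta$, it defines the lexicographic closure.
\item Compare trees by their number of edges. Then the maximum
in~(\ref{eq:z}) is replaced by a sum. These are the equations derived from
maximum entropy in~\cite{GMP} for minimal core sets, i.e., bases in which
each default is violated by a model that violates no other.
\end{enumerate}

\section{From logics to trees}
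\label{sec:rep}

\begin{theorem}
\label{the:rep}
A logic of defaults is uniform iff it is defined by a scale. This scale is
unique.
\end{theorem}

It remains to find a scale for a given uniform logic. Fix one, extended to
frames by Lemma~\ref{le:frames}. All frames in this section are consistent.
The difficulty is that a state may serve many rules at once, and that
changing a frame in order to separate these roles might change which states
are typical. Lemma~\ref{le:graft} provides a change that is safe.

A nonempty set $S$ of states of $K$ is {\em closed} if it contains a
typical state of every rule violated in $S$. The frame $K|S$ has states $S$
and keeps only the rules violated in $S$.

\begin{lemma}
\label{le:prune}
If $S$ is closed, then $K|S$ is consistent and its ordering is the
restriction of $\leq_K$.
\end{lemma}
\proof
By induction on the number of states outside $S$. By (F1) we may delete the
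rules that have no violator. If $S=W$, we are done. Otherwise let $w$ be
maximal among the states outside $S$. Every rule has a typical state other
than $w$. If the rule is violated in $S$, this is because $S$ is closed. If
not, it has a violator outside $S$, and its typical states are strictly
below that violator, hence strictly below $w$. By (F2) we may delete $w$
without changing the ordering of the other states. The set $S$ is still
closed, and the induction hypothesis applies.
\QED

We can now compare states of different frames. The states of $K$ form a
closed set in $K\sqcup L$. By Lemma~\ref{le:prune} and (F1), the ordering
of the union restricts to $\leq_K$. Put $(K,w)\leq(L,v)$ iff $w\leq v$ in
$K\sqcup L$. By (F2), isomorphisms preserve orderings. Hence this relation
is total, and the two copies of a state are tied in $K\sqcup K$.
Transitivity is seen in a union of three frames.

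The equivalence class $[K,w]$ of $(K,w)$ will be called the {\em value} of
$w$ in $K$. Values are linearly ordered, and $w\leq_K v$ iff
$[K,w]\leq[K,v]$. Moreover,
\begin{equation}
\label{eq:closed}
[K,w]=[K|S,w]\quad\text{if $S$ is closed and $w\in S$.}
\end{equation}
Indeed, the two copies of $S$ together are closed in $K\sqcup(K|S)$, and
the restriction to them is $(K|S)\sqcup(K|S)$, where the copies of $w$ are
tied. In particular, passing to a disjoint union changes no value. Write
$[K,\delta]$ for the value of the typical states of a rule $\delta$. Every
violator of $\delta$ has a strictly greater value.

\begin{lemma}
\label{le:graft}
Let $x$ be a state of $K$ that verifies no rule, and suppose
$[K,x]=[K,\delta]$. Let $K'$ be obtained by making $x$ an additional
verifier of $\delta$. Then every state has the same value in $K$ and in
$K'$.
\end{lemma}
\proof
Put $\beta=[K,x]=[K,\delta]$. The state $x$ does not violate $\delta$, so
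$K'$ is a frame, and $\leq_K$ satisfies it. Every verifier of $\delta$ in
$K'$ has value at least $\beta$ in $K$.

Suppose the claim fails. Among the states whose two values differ, choose
$y$ so that the smaller of its values, $\alpha$, is least. Then:
\begin{quote}
$(*)$ A state whose value is less than $\alpha$ in one of the two frames
has the same value in both.
\end{quote}

Suppose first that $\alpha\leq\beta$. Let $M$ be that one of $K,K'$ in
which $y$ has value $\alpha$. Let $S$ consist of $y$ and of the states of
value less than $\alpha$. By $(*)$, no verifier of $\delta$ has value less
than $\alpha$ in $M$. The violators of $\delta$ thus have value greater
than $\alpha$ in $M$, and none of them is in $S$. Hence $K|S=K'|S$. A rule
$\gamma$ violated in $S$ has the same verifiers in both frames, and
$[M,\gamma]<\alpha$. Its typical states in $M$ therefore lie in $S$, and by
$(*)$ they are typical in the other frame too. So $S$ is closed in both
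frames. By~(\ref{eq:closed}), the two values of $y$ agree, a contradiction.

Suppose now that $\alpha>\beta$. Let $v$ be typical for $\delta$ in $K$;
then $v\neq x$. By $(*)$, $v$ has value $\beta$ in $K'$ and no verifier of
$\delta$ has a smaller value there. So $v$ is typical for $\delta$ in $K'$
too. Since $x$ verifies no other rule, $S=W-\{x\}$ is closed in both
frames, and $K|S=K'|S$. By~(\ref{eq:closed}), $y$ can only be $x$. But
$[K,x]=\beta<\alpha$, again a contradiction.
\QED

Let $[t]$ be the value of the root in $K_t$.

\begin{lemma}
\label{le:unfold}
Let $\delta_1,\ldots,\delta_k$ be the rules violated by a state $w$ of $K$.
If $[t_i]=[K,\delta_i]$ for every $i$, then
$[K,w]=[\tr{t_1,\ldots,t_k}]$.
\end{lemma}
\proof
Form $K\sqcup K_{t_1}\sqcup\cdots\sqcup K_{t_k}$. The root $x_i$ of
$K_{t_i}$ verifies no rule and has the value of $\delta_i$. Make $x_i$ a
verifier of $\delta_i$, for $i=1,\ldots,k$ in turn. By
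Lemma~\ref{le:graft}, no step changes the value of a state, and hence none
changes the value of a rule.

In the resulting frame $L$, the state $x_i$ is typical for $\delta_i$. The
set $S$ consisting of $w$ and the states of all the $K_{t_i}$ is therefore
closed. Within $S$, the rule $\delta_i$ is verified only by $x_i$ and
violated only by $w$. So $L|S$ is the frame of $\tr{t_1,\ldots,t_k}$, with
root $w$. Apply~(\ref{eq:closed}).
\QED

\noindent{\bf Proof of Theorem~\ref{the:rep}: }
Put $s\preceq t$ iff $[s]\leq[t]$. Let $t=\tr{t_1,\ldots,t_k}$. The nodes
of $t_i$ form a closed set in $K_t$, so the rules violated by the root have
values $[t_1],\ldots,[t_k]$. This gives (S1). Lemma~\ref{le:unfold},
applied to the root of $K_t$, gives (S2). So $\preceq$ is a scale.

Given $K$, choose a typical state $v_\delta$ for each rule. Since
$v_\delta$ is strictly below the violators of $\delta$, we may define
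\[
T(w)=\tr{\,T(v_\delta):w\text{ violates }\delta\,}
\]
by induction along $\leq_K$. By the same induction, Lemma~\ref{le:unfold}
gives $[T(w)]=[K,w]$. Thus the trees $T(w)$ are ordered as the states are,
and $T(v_\delta)$ is least among the trees of the verifiers of $\delta$.
Hence $T$ is a labelling and defines $\leq_K$. The converse, and the
uniqueness of the scale, were shown in Section~\ref{sec:trees}.
\QED

\section{The principles as properties of scales}
\label{sec:translate}

We shall apply the principles to frames. This is done by pulling the frame
back to a base along a surjection, so that sets of states become formulas.

\begin{lemma}
\label{le:ind}
A uniform logic satisfies Independence iff its scale is {\em additive}:
$s\preceq t$ iff $s+r\preceq t+r$, for all trees $s,t,r$.
\end{lemma}
\proof
Write the models over $X_1\cup X_2$ as pairs. Suppose the scale is
additive. Then $+$ respects $\approx$ and is strictly increasing in each
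argument. Let $T_i$ be a labelling of $D_i$ and put
$T(m_1,m_2)=T_1(m_1)+T_2(m_2)$. A lowest model for $D_i$ violates no
default, so $T_i$ takes the value $0$. Hence $T(\delta)\approx T_i(\delta)$
for $\delta\in D_i$, and $T$ is a labelling of $D_1+D_2$. The minimal
models of $c\wedge e$ are the pairs of a minimal model of $c$ and a minimal
model of $e$. So $c\wedge e\NI_D d$ iff $c\NI_{D_1}d$, for every
satisfiable $e$. This gives Independence.

Conversely, assume Independence. Let $D_1$ and $D_2$ be bases on disjoint
variables obtained from $K_s\sqcup K_t$ and from $K_r$, with subtree
labellings $T_1,T_2$. The base $D_1+D_2$ is consistent, since it is
satisfied by the ordering by sums of heights. Let $T$ be a labelling of it.
Independence implies that the comparison of $(m_1,m_2)$ with $(m_1',m_2)$
does not depend on $m_2$, and likewise with the coordinates exchanged.

Let $n_i$ violate no default of $D_i$. The pair $(n_1,n_2)$ is a lowest
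model, so $(m_1,n_2)\leq(m_1,m_2)$ for all $m_1,m_2$. Every default of
$D_1$ thus has a typical model with second coordinate $n_2$. It follows
that $T(\cdot,n_2)$ is a labelling of $D_1$. By uniqueness,
$T(\delta)\approx T_1(\delta)$ for $\delta\in D_1$, and similarly for
$D_2$. By (S2), $T(m_1,m_2)\approx T_1(m_1)+T_2(m_2)$. Now compare the
roots of $s$ and $t$, first with second coordinate $n_2$ and then with the
root of $r$. We get $s\preceq t$ iff $s+r\preceq t+r$.
\QED

\begin{lemma}
\label{le:spec}
A uniform logic satisfies Specificity iff its scale is {\em steep}:
$s\prec t$ whenever some child of $t$ is strictly above all children of
$s$.
\end{lemma}
\proof
Suppose the scale is steep. If $\gamma$ is more general than
$\delta=(a:b)$, the typical models of $\gamma$ are strictly below all
models of $a$, so $T(\gamma)\prec T(\delta)$. Let $c\models a$, and let a
model $m$ of $c$ violate only such defaults. Any model $n$ of
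$c\wedge\neg b$ violates $\delta$. By~(\ref{eq:label}) and steepness,
$T(m)\prec T(n)$. Hence $c\NI_D b$.

Conversely, assume Specificity. Let $s=\tr{s_1,\ldots,s_k}$, and let $u$ be
a child of $t$ with $s_i\prec u$ for all $i$. If $s\prec u$, then
$s\prec t$ by (S1). So suppose $u\preceq s$. In $K_s\sqcup K_t$, let
$x,x_i,y,z$ be the roots of $s,s_i,t,u$ respectively. Let $\gamma_i$ be the
rule of $x_i$ and $\delta$ the rule of $z$. Make $x$ a verifier of
$\delta$, and make $y$ and $z$ verifiers of every $\gamma_i$. No new
verifier has a smaller tree than the old one, so the subtree labelling is
still a labelling.

The antecedent of $\delta$ is now $\{x,y,z\}$. That of $\gamma_i$ is
$\{x_i,x,y,z\}$, and its only minimal state is $x_i$. So each $\gamma_i$ is
more general than $\delta$. Take $c=\{x,y\}$. The state $x$ violates only
the $\gamma_i$, and $y$ violates $\delta$. Specificity gives $x<y$, that
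is, $s\prec t$.
\QED

\begin{corollary}
\label{cor:rc}
Every uniform logic that satisfies Specificity includes the rational
closure. The converse is false.
\end{corollary}
\proof
We show that a steep scale refines height, by induction on $\hgt(s)$. If
$\hgt(s)<\hgt(t)$, a highest child of $t$ has greater height than every
child of $s$. By induction it is strictly above them, and so $s\prec t$.
Example~\ref{ex:main} refutes the converse.
\QED

Let $\ell_j$ be the chain of height $j$: $\ell_0=0$ and
$\ell_{j+1}=\tr{\ell_j}$.

\begin{lemma}
\label{le:red}
A uniform logic satisfies Redundancy iff its scale is {\em flat}: replacing
a child of a tree by any tree of the same height as that child gives an
equivalent tree. A flat scale refines height.
\end{lemma}
\proof
Suppose the scale is flat and $\hgt(s)<\hgt(t)$. Replace a highest child of
$t$ by a tree of the same height that has $s$ as a subtree. The result is
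equivalent to $t$, and strictly above $s$ by (S1). So the scale refines
height. Consequently the label of a model is determined, up to $\approx$,
by the multiset of ranks of the defaults it violates.

Let every ordering that satisfies $D$ satisfy $\delta$. The solution $\rho$
of~(\ref{eq:z}) for $D$ then satisfies $\delta$, so it is also a solution
for $D+\delta$. Adding $\delta$ therefore changes no rank, and no label of
a model that does not violate $\delta$. This is Redundancy.

Conversely, assume Redundancy. Write $s\equiv s'$ if
$\tr{s}+r\approx\tr{s'}+r$ for all $r$. This is an equivalence relation,
and it contains $\approx$ by (S2). We claim that
\begin{equation}
\label{eq:add}
s\equiv s+\tr{u}\quad\text{for every proper subtree $u$ of $s$.}
\end{equation}
Let $t=\tr{s}+r$ and consider $K_t\sqcup K_t$, whose two roots are tied. In
the first copy add a rule verified only by the root of $u$ and violated
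only by the root of $s$. Every ordering that satisfies the old rules
satisfies the new one, by transitivity along the path from $u$ to $s$.
Neither root of the union violates the new rule, so the two remain tied.
Their labels are now $\tr{s+\tr{u}}+r$ and $t$. This
proves~(\ref{eq:add}).

We show by induction on $j$ that every $s$ of height $j$ satisfies
$s\equiv\ell_j$, which is flatness. The case $j=0$ is trivial. For $j>0$,
replace the children of $s$, one at a time, by chains of the same heights.
By induction the result $s'$ satisfies $s'\approx s$. Now $s'$ is obtained
from $\ell_j=\tr{\ell_{j-1}}$ by adding children $\ell_i$ with $i<j$, each
of which is already a proper subtree. By~(\ref{eq:add}),
$s'\equiv\ell_j$.
\QED

\section{Ordinal closure}
\label{sec:ordinal}

\subsection{Definition and characterization}

The ordinal $\varepsilon_0$ is the least $\alpha$ with
$\omega^\alpha=\alpha$. The natural sum of finitely many powers of $\omega$
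is their ordinary sum in nonincreasing order. Put
\[
o(\tr{t_1,\ldots,t_k})=\omega^{o(t_1)}\oplus\cdots\oplus\omega^{o(t_k)} .
\]
By Cantor's normal form theorem, $o$ is a bijection from the trees to the
ordinals below $\varepsilon_0$. Two different trees are compared by
cancelling their common children: the one that has the greatest remaining
child has the greater ordinal.

Comparing trees by $o$ gives a scale. (S1) holds because
$\alpha<\omega^\alpha$ below $\varepsilon_0$, and (S2) because equivalent
trees are equal.

\begin{definition}
The ordinal closure is the logic defined by this scale.
\end{definition}

By Lemma~\ref{le:label}, its ordering is given by the unique solution
$\kappa=o\circ T$ of~(\ref{eq:kappa}) with values below $\varepsilon_0$. It
makes no difference whether the minimum in~(\ref{eq:kappa}) is taken over
the models of $a$ or over the verifiers, because in either case every
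violator lies strictly above it.

\begin{theorem}
\label{the:three}
Among uniform logics of defaults:
\begin{enumerate}
\item the ordinal closure is the only one that satisfies Independence and
Specificity;
\item the lexicographic closure is the only one that satisfies Independence
and Redundancy;
\item the rational closure is the only one that satisfies Specificity and
Redundancy.
\end{enumerate}
No uniform logic satisfies all three principles.
\end{theorem}
\proof
By Theorem~\ref{the:rep} and Lemmas~\ref{le:ind}--\ref{le:red}, it is
enough to consider scales.

(1) The rule for comparing trees by cancellation shows that the ordinal
scale is additive and steep. Let $\preceq$ be any additive steep scale. We
show that $o(s)<o(t)$ implies $s\prec t$, by induction on the total number
of nodes. Write $s=s'+r$ and $t=t'+r$, where $s'$ and $t'$ have no common
child. Some child $u$ of $t'$ has a greater ordinal than every child of
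$s'$. By induction, $u$ is strictly above these children for $\preceq$.
Steepness gives $s'\prec t'$, and additivity gives $s\prec t$. Since $o$ is
injective, $\preceq$ is the ordinal scale.

(2) The scale of the lexicographic closure is clearly additive and flat.
Let $\preceq$ be additive and flat. To compare two trees, we may replace
all their children by chains of the same heights, and then cancel the
common children. Either both remainders are $0$, or they have different
heights. A flat scale refines height, so in both cases the comparison is
determined.

(3) The height scale is clearly steep and flat. Let $\preceq$ be steep and
flat. It refines height. If $s\prec t$ for two trees of the same height,
steepness gives $\tr{s}\prec\tr{t}$, contradicting flatness. So $\preceq$
is the height scale.

Finally, $\tr{0}$ and $\tr{0,0}$ are tied in the height scale and not in
the lexicographic one. So (2) and (3) cannot describe the same logic.
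\QED

By Corollary~\ref{cor:rc}, the ordinal closure includes the rational
closure, as Lehmann and Magidor required.

\subsection{The fixed point description}

Let $\pi$ be an ordering of a consistent base $D$. The ordering $\lex(\pi)$
makes some antecedents more exceptional than others, and so proposes new
priorities. Let $\Phi(\pi)$ order the defaults according to the position,
in $\lex(\pi)$, of the minimal models of their antecedents.
Example~\ref{ex:main} shows that the ordering by rank need not be a fixed
point of $\Phi$.

\begin{theorem}
\label{the:fix}
For a consistent base $D$, the map $\Phi$ has exactly one fixed point
$\pi^*$, and $\lex(\pi^*)$ defines the ordinal closure of $D$. Starting
from any ordering of $D$, the fixed point is reached in at most $|D|$
applications of $\Phi$.
\end{theorem}
\proof
Let $\pi^*$ order the defaults $(a:b)$ by $\kappa(a)$. By~(\ref{eq:kappa})
and Cantor's normal form, $\lex(\pi^*)$ is the ordering by $\kappa$. Hence
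$\Phi(\pi^*)=\pi^*$. Let $C_1,\ldots,C_k$ be the classes of $\pi^*$ in
increasing order. We show that, if $0\leq j<k$ and the $j$ lowest classes
of $\pi$ are $C_1,\ldots,C_j$, then the $j+1$ lowest classes of $\Phi(\pi)$
are $C_1,\ldots,C_{j+1}$. Convergence and uniqueness follow.

Let $G$ be the set of models that violate no default outside
$C_1\cup\cdots\cup C_j$. The orderings $\lex(\pi)$ and $\lex(\pi^*)$ agree
on $G$, and both put $G$ strictly below its complement. Let
$\delta\in C_1\cup\cdots\cup C_{j+1}$. A $\kappa$-minimal model of its
antecedent violates only defaults of lower classes, so this antecedent has
a model in $G$. Let $\gamma$ be any default. If its antecedent also has a
model in $G$, the two antecedents are compared within $G$, where the
orderings agree. If not, both orderings put it strictly above the
antecedent of $\delta$. So $\Phi(\pi)$ and $\Phi(\pi^*)=\pi^*$ compare
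$\delta$ and $\gamma$ in the same way, as required.
\QED

\subsection{Complexity}

Entailment in the lexicographic closure is $\Delta^p_2$-complete~\cite{EL}.
Theorem~\ref{the:fix} allows us to compute the ordinal closure within the
same class, without handling ordinals.

\begin{theorem}
Deciding, for a consistent base $D$ and formulas $c,d$, whether $c\NI d$ is
in the ordinal closure of $D$ is $\Delta^p_2$-complete.
\end{theorem}
\proof
Given $\pi$ and a satisfiable formula, the violation counts of its
$\lex(\pi)$-minimal models can be found class by class, from the top, with
polynomially many queries to an NP oracle. So $\Phi$, and hence $\pi^*$,
can be computed in polynomial time with such an oracle. If $c$ is
satisfiable, compute its counts for $\pi^*$ and ask whether a model of
$c\wedge\neg d$ has those counts.

For hardness, let $\varphi$ be a satisfiable formula on $x_1,\ldots,x_n$.
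Order assignments lexicographically, with $x_n$ most significant. Deciding
whether $x_1$ is true in the greatest model of $\varphi$ is
$\Delta^p_2$-hard~\cite{Kre}. Let $D$ consist of $(:\neg z_i)$ and
$(z_1\wedge\cdots\wedge z_i:x_i)$, for $1\leq i\leq n$. This base is
consistent and $\kappa(z_1\wedge\cdots\wedge z_i)=i$, so the default with
consequent $x_i$ has weight $\omega^i$. Hence
$z_1\wedge\cdots\wedge z_n\wedge\varphi\NI x_1$ iff $x_1$ is true in the
greatest model of $\varphi$.
\QED

\section{Examples}
\label{sec:examples}

\begin{example}[Exceptions among exceptions, continued]
{\rm
In Example~\ref{ex:main} we find $\kappa({\bf true})=0$, $\kappa(p)=1$ and
$\kappa(p\wedge q)=2$. The five defaults have weights
$1,1,\omega,\omega,\omega^2$. The best model of $c\wedge z$ receives
$\omega\cdot2+2$, and the best model of $c\wedge\neg z$ receives
$\omega^2+2$. The ordinal closure concludes $z$ from $c$. The lexicographic
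closure concludes $\neg z$, and the rational closure concludes neither.
}
\end{example}

\begin{example}[Winged penguins]
{\rm
For $\{(b:w),(b:f),(p:b),(p:\neg f)\}$ the weights are $1,1,\omega,\omega$,
and we obtain $p\NI b\wedge\neg f\wedge w$. Here the ordinal and the
lexicographic closures coincide. They do so whenever at most one antecedent
has positive rank, since $\pi^*$ is then the ordering by rank. All the
numbered examples of~\cite{Leh} are of this kind, so they support the two
closures equally.
}
\end{example}

\begin{example}[A continuum of logics]
{\rm
Fix a real $\lambda>0$. Give each tree $t$ a polynomial $P(t)$ in $\xi$ by
summing over its children: a child $0$ contributes $1$, and any other child
$u$ contributes $\xi\cdot(P(u)+\lambda)$. Compare polynomials for large
$\xi$. A tree of height $j\geq1$ gets a positive polynomial of degree
$j-1$, so we obtain an additive scale that refines height. A tree with $i$
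children $\tr{0}$ gets $i(1+\lambda)\xi$, and a tree with $j$ children
$\tr{0,0}$ gets $j(2+\lambda)\xi$. Their comparisons determine $\lambda$.
There are therefore continuum many uniform logics that satisfy Independence
and include the rational closure.
}
\end{example}

\begin{example}[Failure of Redundancy]
\label{ex:red}
{\rm
Let
\[
D=\{(:x),\ (:y),\ (p:\neg x),\ (q:\neg y),\ (p:z),\ (q:\neg z)\}.
\]
Then $\kappa(p)=\kappa(q)=1$, and from $p\wedge q\wedge x\wedge y$ nothing
follows about $z$. Add a second copy of $(:x)$. Now $\kappa(p)=2$, and the
ordinal closure concludes $z$. The added default is not violated in the
situation at hand, but it has made $p$ more exceptional than $q$.
}
\end{example}

\section{Discussion}
\label{sec:discussion}

Lehmann expected that any presumptive reading of defaults would be
sensitive to their presentation. Theorem~\ref{the:three} gives this a
precise form. A uniform logic that satisfies Independence and Specificity
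must be sensitive in the manner of Example~\ref{ex:red}, which the
lexicographic closure avoids. A reader who finds this unacceptable, and
wants uniformity and Independence, is left with the lexicographic closure
and its answer to Example~\ref{ex:main}.

Specificity was required only for exceptional subclasses, and no uniform
logic can satisfy it for all proper subclasses. In
$\{(p:x),(p\wedge q:y)\}$ both defaults receive the tree $0$. A model that
violates only the first is therefore tied with one that violates only the
second, whatever the scale.

Uniformity cannot be dropped from the characterization of the ordinal
closure. Double every default whose antecedent is a tautology, and then
take the ordinal closure. This logic inherits Independence and Specificity.
On $\{(:p),(q:r)\}$ it concludes $p$ from
$q\wedge(p\leftrightarrow\neg r)$, which the ordinal closure does not.

Our results concern finite consistent propositional bases and rational
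relations. Rationality was used in an essential way in
Section~\ref{sec:rep}, where it ties the two copies of a state. We leave
open the classification of logics that are only preferential, such as the
multipreference closure of~\cite{GG}.

\end{document}
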